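# TRAINING TWO SIGMOIDS IS HARD: A SHORT PROOF BY SYMMETRY

Claude

*Autonomous unpublished manuscript*

## Abstract

Šíma proved that training a 3-node sigmoid network on binary examples is NP-hard, provided that the output weights satisfy a separation condition (for instance, zero threshold). We give a short and elementary proof of this theorem. The idea is to close the training set under bitwise complementation. On such a set the second hidden node can be eliminated by multiplying two inequalities, and the network can only test whether one linear form lies in an interval. The remaining argument takes place on the real line. The separation condition is never needed, so the same proof shows that unrestricted training is NP-hard, which Šíma left open. His companion question on polynomial inequalities is answered as well.

## 1 Introduction

Feedforward networks are usually trained by back-propagation (Rumelhart et al., 1986), classically with the logistic sigmoid as the activation function. The method comes with no guarantee of finding suitable weights quickly. It is therefore natural to ask whether any method could have such a guarantee.

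Judd (1990) showed that fitting a given architecture to given examples is NP-complete in general. Megiddo (1988) proved the NP-completeness of separating two point sets by two hyperplanes, and Blum and Rivest (1992) that of training three threshold nodes on binary examples. Hardness was then obtained for piecewise linear nodes (DasGupta et al., 1995) and for sigmoid nodes with binary weights (Höffgen, 1993).

Šíma (1996) settled the case of three sigmoid nodes with real weights, under a condition on the output node. His reduction uses two oppositely labelled copies of the Blum–Rivest examples. To recover a combinatorial solution from a network, he brings eight sign patterns of the output node to one normal form. He then proves a family of inequalities between rational functions of exponentials by an induction, whose step rests on a polynomial factorization. The condition on the output node supplies the signs of the factors, and he asked whether it can be dropped.

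Later work treats other formulations. The closest is that of Hammer (1998) and of DasGupta and Hammer (2005), who analyse the decision regions of two hidden sigmoids, assuming bounded output weights and classification with a margin. Jones (1997), Vu (1997), Hush (1999) and Šíma (2002) consider minimizing a numerical training error instead.

We prove Šíma's theorem by a different reduction. It needs no induction and no classification of the sign patterns, and the only property of the exponential used in the converse direction, besides its being positive and multiplicative, is convexity. Several ingredients are inherited. Encoding set splitting by a positive origin, negative examples for the elements and positive examples for the sets is due to Blum and Rivest. Passing to exponentials of the weighted sums, and reading the splitting from one hidden node, are due to Šíma. What we add is the complementation argument and a training set suited to it. We know of no earlier proof that covers unrestricted weights in this model.

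Lastly, we restate the result for the systems of polynomial inequalities considered by Šíma.

## 2 The Network and Its Training Problem

Let $\sigma(a)=e^a/(1+e^a)$. A *3-node network* with input $x\in\{0,1\}^n$ is given by two affine functions

$$W(x)=w_0+\sum_{i=1}^n w_ix_i,\qquad V(x)=v_0+\sum_{i=1}^n v_ix_i$$

and by output weights $u_0,u_1,u_2$. All weights are real. The output of the network is $\sigma\big(u_0+u_1\sigma(W(x))+u_2\sigma(V(x))\big)$. The network *accepts* $x$ if this output is at least $\frac12$, that is, if

$$u_0+u_1\sigma(W(x))+u_2\sigma(V(x))\ge 0. \tag{1}$$

A *training set* consists of a set $T_1\subseteq\{0,1\}^n$ of *positive* examples and a set $T_0\subseteq\{0,1\}^n$ of *negative* examples. A network is *consistent* with it if it accepts every positive example and no negative one. The *training problem* (TP) asks whether a consistent network exists.

Šíma's *output separation condition* (OSC) excludes the networks for which two of the numbers $u_0$, $u_0+u_1$, $u_0+u_2$, $u_0+u_1+u_2$ are strictly positive and the other two strictly negative. All we need to know is that it holds when $u_0=0$.

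We identify a binary vector $x$ with the set of positions of its ones. Its *complement* is $\bar x=(1-x_1,\dots,1-x_n)$.

## 3 Training Is Hard With or Without the Separation Condition

An instance of the *Set-Splitting problem* (SSP) is a finite set $S$ with a nonempty collection $C$ of subsets of $S$. It asks for a *splitting*, that is, a partition $S=S_1\cup S_2$ such that neither part contains a member of $C$. The SSP is NP-complete even when every $c\in C$ has two or three elements (Lovász, 1973; Garey and Johnson, 1979, problem SP4). We use this version, and it is the only result we quote.

**Theorem 1** *The TP for 3-node sigmoid networks satisfying the OSC is NP-hard. So are the TP for networks with $u_0=0$ and the TP for unrestricted networks.*

**Proof:** Given $(S,C)$, take $n=3|S|$ inputs, indexed by $S\times\{1,2,3\}$. Partition them into the *blocks*

$$A_s=\{s\}\times\{1,2\},\qquad B_s=\{s\}\times\{3\}\qquad(s\in S).$$

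For $c\in C$ put $c'=c\times\{1\}$ and $c''=c\times\{2\}$. With $s$ ranging over $S$ and $c$ over $C$, the training set is

$$\begin{aligned}
T_0:&\quad A_s,\ \ B_s, &&\text{and their complements;}\\
T_1:&\quad \emptyset,\ \ A_s\cup B_s,\ \ c',\ \ c'', &&\text{and their complements.}
\end{aligned}$$

It is computable in polynomial time. The two classes are disjoint, because an example is negative exactly when $x_{s1}=x_{s2}\ne x_{s3}$ for some $s$.

For instance, if $|S|=3$ and $C=\{S\}$, the examples are the following vectors and their complements:

$$\begin{aligned}
T_0:&\quad 110\,000\,000,\quad 000\,110\,000,\quad 000\,000\,110,\\
&\quad 001\,000\,000,\quad 000\,001\,000,\quad 000\,000\,001;\\
T_1:&\quad 111\,000\,000,\quad 000\,111\,000,\quad 000\,000\,111,\\
&\quad 000\,000\,000,\quad 100\,100\,100,\quad 010\,010\,010.
\end{aligned}$$

We show that a splitting yields a consistent network with $u_0=0$, and that any consistent network yields a splitting. This proves all three assertions.

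**From a splitting to a network.** Let $\varepsilon_s=1$ for $s\in S_1$ and $\varepsilon_s=-1$ for $s\in S_2$, and put

$$L(x)=\sum_{s\in S}\varepsilon_s\,(x_{s1}+x_{s2}-2x_{s3}).$$

Each $c\in C$ has at most three elements and meets both parts, so $L(c')=L(c'')\in\{-1,0,1\}$. Also $L(\bar x)=-L(x)$. Hence $L\in\{-1,0,1\}$ on $T_1$ and $L=\pm2$ on $T_0$. Choose

$$W=2L,\qquad V=L-2,\qquad (u_0,u_1,u_2)=(0,1,-2).$$

Then (1) reads $\sigma(2L)\ge2\sigma(L-2)$, which is equivalent to $e^{L}+2e^{-L}\le e^2$. This fails for $L=\pm2$. It holds for $L\in\{-1,0,1\}$, where the left side is at most $2e+e^{-1}<6$. So the network is consistent.

**From a network to a splitting.** Take any consistent network, and now let $L$ be the linear form $W-w_0$.

**Claim.** *There is an interval $I\subseteq\mathbb R$ such that $L$ maps one of the classes $T_0,T_1$ into $I$ and the other into $\mathbb R\setminus I$.*

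We may assume $u_2>0$. Indeed, if $u_2<0$, substitute $\sigma(V)=1-\sigma(-V)$ in (1), and if $u_2=0$, add the zero term $\sigma(0)-\frac12$.

Write $z=e^{W(x)}$ and $t=e^{V(x)}$. Multiplying (1) by $(1+z)(1+t)$ shows that $x$ is accepted iff

$$t\,P(z)\ge Q(z), \tag{2}$$

where $Q(z)=-u_0-(u_0+u_1)z$ and $P(z)=u_2(1+z)-Q(z)$ are affine in $z$. Since $P(z)+Q(z)>0$, the larger of $tP(z)$ and $Q(z)$ is positive. Thus

$$P(z)>0\ \text{ for } x\in T_1,\qquad Q(z)>0\ \text{ for } x\in T_0. \tag{3}$$

Let $\bar z,\bar t$ be the values of $z,t$ at $\bar x$. As $W$ and $V$ are affine, we have $z\bar z=m^2$ and $t\bar t=k$, with $m,k>0$ independent of $x$. In particular, $m$ always lies between $z$ and $\bar z$. Applying (3) to one complementary pair from each class gives $P(m)>0$ and $Q(m)>0$. Consequently, for every $x$,

$$\max\{P(z),P(\bar z)\}>0,\qquad \max\{Q(z),Q(\bar z)\}>0. \tag{4}$$

For $x\in T_1$, inequality (2) holds at both $x$ and $\bar x$. For $x\in T_0$, the opposite strict inequality holds at both. In either case the two larger sides are positive by (3), and at least one of the smaller sides is positive by (4). So the two inequalities may be multiplied, and we find that an example $x$ is positive iff

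$$k\,P(z)P(\bar z)-Q(z)Q(\bar z)\ge0. \tag{5}$$

The second hidden node now enters only through the constant $k$. Since $(a+bz)(a+b\bar z)=a^2+b^2m^2+ab(z+\bar z)$, the left side of (5) is $\alpha+\beta(z+\bar z)$ for some constants $\alpha,\beta$. This is $f(L(x))$, where

$$f(\lambda)=\alpha+\beta\,\big(e^{w_0+\lambda}+m^2e^{-w_0-\lambda}\big).$$

If $\beta\ge0$, then $f$ is convex and we take $I=\{f<0\}$. Otherwise $f$ is concave and we take $I=\{f\ge0\}$. This proves the claim.

Suppose that the class mapped into $I$ is $T_0$. Then $0=L(\emptyset)\notin I$, so $L$ has the same sign on all blocks. For distinct $s,r\in S$, the sets

$$A_s\subseteq A_s\cup B_s\subseteq\overline{A_r}$$

are unions of blocks, so the value of $L$ on the middle set lies between its values on the outer two. The outer two belong to $T_0$, hence $L(A_s\cup B_s)\in I$. This is impossible, as $A_s\cup B_s\in T_1$.

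So $L$ maps $T_1$ into $I$ and $T_0$ outside it. Put $s$ in $S_1$ if $L(A_s)$ lies above $I$, and in $S_2$ if it lies below. Suppose that some $c\in C$ is contained in $S_1$. The number $M=\max\{0,L(c'),L(c'')\}$ belongs to $I$, so

$$2M\ \ge\ L(c')+L(c'')\ =\ \sum_{s\in c}L(A_s)\ >\ |c|\,M\ \ge\ 2M,$$

a contradiction. Replacing $L,I$ by $-L,-I$ excludes $c\subseteq S_2$ in the same way. Hence $S_1,S_2$ is a splitting. □

The network built from a splitting has integer weights between $-4$ and $4$. The TP therefore remains NP-hard under any restriction on the weights that admits these networks.

**Corollary 1** *Training sigmoid networks with one hidden layer, whose size is part of the instance, and one output node is NP-hard, whether or not the output threshold must be zero.*

**Proof:** The instances with two hidden nodes are those of theorem 1. □

## 4 The Corresponding Polynomial Inequalities

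Šíma (1996, theorems 2 and 3) translated his result into the hardness of a system of polynomial inequalities with either of two side constraints. He asked whether the system is hard without them. His translation, applied to theorem 1, shows that it is.

For $J\subseteq\{0,\dots,n\}$ put

$$F_J=Z_1+Z_2-Z_3+Z_1\prod_{i\in J}\xi_i+Z_2\prod_{i\in J}\eta_i+Z_3\prod_{i\in J}\xi_i\eta_i .$$

**Theorem 2** *The following problem is NP-hard. Given disjoint nonempty families $\mathcal J_0,\mathcal J_1$ of subsets of $\{0,\dots,n\}$, each subset containing $0$, decide whether there are real $Z_1,Z_2,Z_3$ and positive $\xi_0,\dots,\xi_n,\eta_0,\dots,\eta_n$ such that*

$$F_J<0\quad(J\in\mathcal J_0),\qquad F_J\ge0\quad(J\in\mathcal J_1).$$

*It remains NP-hard under the constraint $(Z_1+Z_2-Z_3)Z_1Z_2Z_3\le0$, and under the constraint $Z_3=Z_1+Z_2$.*

**Proof:** For the training set of section 3, let $\mathcal J_d=\{x\cup\{0\}:x\in T_d\}$, $d=0,1$. The substitution

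$$\xi_i=e^{w_i},\quad \eta_i=e^{v_i},\quad Z_1=u_0+u_1,\quad Z_2=u_0+u_2,\quad Z_3=u_0+u_1+u_2$$

is a bijection between networks and admissible values of the unknowns. It turns $F_{x\cup\{0\}}$ into $tP(z)-Q(z)$. By (2), the solutions of the system are exactly the consistent networks, so any solution yields a splitting. Conversely, a splitting yields a solution with $Z_1+Z_2-Z_3=u_0=0$, which satisfies both constraints. □

## 5 Conclusions

On a training set closed under complementation, a network with two hidden sigmoids can separate the classes only if an interval of values of one linear form does. This observation replaces the sign analysis and the induction in Šíma's proof, and it makes the output separation condition unnecessary. Unless $P=NP$, no polynomial-time algorithm, whether based on back-propagation or not, decides if a 3-node sigmoid network can fit given binary examples. The argument relies on the logistic form of $\sigma$ and on there being two hidden nodes. It does not address other activation functions or a larger fixed number of hidden nodes.
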